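\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\te}{\mathsf{e}}
\newcommand{\tp}{\mathsf{p}}
\newcommand{\Rna}{R^{na}_{\infty}}

\begin{document}

\title{Trading Feedback for Bandwidth in Zero-Delay Transmission of Sources with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much feedback, and the choice of channel, can matter when a source with memory is reproduced with zero delay. Channels are finite, memoryless and of positive capacity, codes may use shared randomness, and the criterion is the expected distortion at each time. We prove that feedback can be exchanged for a constant factor in bandwidth, with no loss for any source or distortion measure, if and only if the channel has two inputs that are never confused or an output that every input can produce. More generally, we determine for every pair of channels, each with or without feedback, whether one can replace the other in this sense. For channels with positive entries, a worst-case form of the nonanticipative rate distortion function gives the least bandwidth up to constants that depend only on the channel. For the binary symmetric channel of capacity $C$, the best exchange factor is of order $C^{-1/2}$.
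\end{abstract}

\section{Introduction}

This paper concerns joint source-channel coding in which each sample is reproduced before the next one arrives. In this setting capacity does not determine performance. Two channels of equal capacity can give different distortions, and feedback can help on a memoryless channel. Our aim is to find how large these effects can be, over all sources and distortion measures. We measure them in bandwidth, that is, in channel uses per sample.

Conditions under which a memoryless source is matched to a channel are given in \cite{gastpar}. Kourtellaris, Stavrou and Charalambous \cite{ksc} treat sources with memory through the nonanticipative Rate Distortion Function (RDF) of \cite{gp}, and match the binary symmetric Markov source to a particular channel without using feedback. Their general theorem assumes that the desired reproduction distribution can be realized over the channel. Removing this assumption meets two obstacles. i) Without feedback the encoder does not know the past on which the decoder conditions. The dynamic program of \cite{wv} then gives way to a much harder one \cite{mt}, and even delay exponents change \cite{sahai}. ii) Tree codes \cite{forney,schulman,sm} let the decoder follow a past simulated by the encoder, but only with some error probability $\eta$, at a bandwidth of order $\log(1/\eta)$. The resulting additive loss can far exceed the distortion one wants to attain.

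We obtain the following results for finite memoryless channels of positive capacity, with shared randomness and without input costs.

1) We determine which channels can replace which others, with or without feedback, at a constant factor in bandwidth and with \emph{exactly} the same expected distortion at every time (Theorem~\ref{main}). The factor depends neither on the source, nor on the distortion measure, nor on the horizon. Feedback is worth a finite factor precisely when two inputs are never confused or some output is common to all inputs. On every other channel there is a task for which no bandwidth makes up for feedback.

2) For channels with positive entries we prove a coding theorem that needs no matching condition. A worst-case nonanticipative RDF determines the least bandwidth up to constants of the channel (Theorem~\ref{coding}).

3) For the Binary Symmetric Channel (BSC) with crossover probability $(1-\gamma)/2$, the best factor is $\Theta(1/\gamma)$ (Theorem~\ref{bsc}). Thus the universal factor of two for Gaussian feedback capacity \cite{cp} has no counterpart here.

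The main tool is a decoder that cancels the errors of a tree code exactly, in distribution (Lemma~\ref{comp}).

Simulation of one memoryless channel by another goes back to Shannon \cite{sh58}; see \cite{clmw,hybga} for exact simulation and \cite{ob} for recent work on the approximate problem. These works simulate blocks of a channel used without feedback. Closest to our question is the theorem of Braverman and Mao \cite{bm}, who simulate $T$ uses of the BSC with feedback exactly with $O(\lceil\gamma^2T\rceil)$ bits on average. Their link is noiseless and two-way and has no deadlines. Ours is noisy and one-way, with a deadline at every step.

\section{Zero-Delay Codes With and Without Feedback}
\label{defs}

We write $x^t=(x_1,\dots,x_t)$. Logarithms are natural. Source and reproduction alphabets are Polish spaces and may depend on time.

\begin{definition}
(Source) A source is a process $X=(X_1,X_2,\dots)$ with an arbitrary law. A distortion measure is a sequence of measurable functions $\rho_t(x^t,y_t)\in[0,\infty]$.
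\end{definition}

\begin{definition}
(Channel) A channel is a finite stochastic matrix $W(b|a)$ of positive capacity, used memorylessly. Outputs that no input can produce are deleted. We write $W^{\fb}$ for $W$ with noiseless feedback.
\end{definition}

\begin{definition}
(Code) In a code of bandwidth $k$, the encoder and decoder share a random variable $\omega$, independent of the source and the channel noise. After $X_t$ arrives, the channel is used $k$ times. Each of these inputs is a function of $(\omega,X^t)$ and, if there is feedback, of all earlier outputs. The reproduction $Y_t$ is a function of $(\omega,B^{kt})$, where $B^{kt}$ denotes the outputs so far.
\end{definition}

Private randomness is included in $\omega$. For a given source and a single criterion such as $\sum_{t\le n}\E\rho_t$, some value of $\omega$ does at least as well as the average, so deterministic codes suffice.

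\begin{definition}
(Replacement) Consider two channels, each with or without feedback. The first replaces the second with factor $K\in\mathbb N$ if the following holds. For every source and every code of any bandwidth $k$ for the second, there is a code of bandwidth $Kk$ for the first under which $(X,Y_t)$ has the same law, for every $t$. We say ``replaces'' if this holds for some $K$.
\end{definition}

Replacement preserves $\E\rho_t$ for all $t$ and all distortion measures. It does not constrain the joint law of $Y_1,Y_2,\dots$

\begin{definition}
\label{real}
(Realization) A nonanticipative distribution on a finite set $\mathcal Z$ is a sequence of kernels $P_t(z_t|z^{t-1},x^t)$. It is realized over $W$ with bandwidth $K$ if some code of bandwidth $K$, without feedback, produces at each time $t$ a string in $\mathcal Z^t$ whose law given $X=x$ is $\prod_{s\le t}P_s(z_s|z^{s-1},x^s)$.
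\end{definition}

Unlike in \cite{ksc}, the string produced at time $t$ need not extend the earlier ones.

Realization yields replacement as follows. Take a code for $V^{\fb}$. Regard each use of $V$ as one time step and $\omega$ as part of the first source sample. The outputs of $V$ then follow a nonanticipative distribution whose kernels are rows of $V$. If every such distribution is realized over $W$ with bandwidth $K$, then $W$ replaces $V^{\fb}$ with factor $K$: apply the original decoder to $\omega$ and the realized string.

\section{Realization of Nonanticipative Distributions}

Define the cutoff rate $R_0$ and its erasure analogue $R_e$ by
\begin{align*}
e^{-R_0}&=\min_Q\sum_b\Big(\sum_aQ(a)\sqrt{W(b|a)}\Big)^2,\\
e^{-R_e}&=\min_Q\sum_{a,a',b}Q(a)Q(a')W(b|a)\,\mathbf 1\{W(b|a')>0\}.
\end{align*}
Then $R_0>0$, and $R_e>0$ if $W$ has a zero entry.

\begin{theorem}
\label{realthm}
Let $\{P_t\}$ be a nonanticipative distribution on $q\ge2$ letters, and let $0<\epsilon<1$.

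{\bf (1)} If $P_t(z|\cdot)\ge\epsilon/q$ for all $t$ and $z$, it is realized over $W$ with bandwidth $\lceil\log(4q/\epsilon)/R_0\rceil$.

{\bf (2)} If $P_t(z_*|\cdot)\ge\epsilon$ for all $t$ and one fixed letter $z_*$, and $W$ has a zero entry, it is realized over $W$ with bandwidth $\lceil\log(4q/\epsilon)/R_e\rceil$.
\end{theorem}

In both cases we use the Doeblin splitting $P_s=\epsilon\nu+(1-\epsilon)P'_s$, where $\nu$ is uniform in (1) and is the point mass at $z_*$ in (2). Let $\sigma_s\in\{0,1\}$ and $N_s\sim\nu$ be independent shared variables with $\PP\{\sigma_s=0\}=\epsilon$. Fix $x$. The encoder generates
\begin{equation}
\label{split}
U_s\sim P'_s(\cdot|Z^{s-1},x^s),\quad
Z_s=\begin{cases}U_s,&\sigma_s=1,\\ N_s,&\sigma_s=0,\end{cases}
\end{equation}
so that $Z^t$ has the required law. It transmits every $U_s$, including those with $\sigma_s=0$. The decoder can therefore produce strings with less noise than required, and use them to offset its own errors.

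Let $T_j$ be the kernel on $\mathcal Z^t$ that replaces the last $j$ letters by fresh letters, meaning independent samples from $\nu$.

\begin{lemma}
\label{comp}
(Compensation) Suppose the decoder holds a string $\hat U^t$ whose law given $(U^t,\sigma^t,N^t)$ is $\sum_{j=0}^tw_jT_j(\cdot|U^t)$. Here the $w_j$ are real numbers, possibly negative, that do not depend on $x$ and satisfy
\begin{equation}
\label{small}
|w_j|\le(\epsilon/4)^j,\qquad j\ge1.
\end{equation}
Then, without knowing $x$, the decoder can produce a string with the law of $Z^t$.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the law of $Z^{t-j}$ followed by $j$ fresh letters. The target is $\pi_0$. For $i<t$, let $\mu_i$ be the law of $(Z^{t-i-1},U_{t-i})$ followed by $i$ fresh letters. Since $(\sigma_s,N_s)$ is independent of $(Z^{s-1},U_s)$,
\begin{equation}
\label{mu}
(1-\epsilon)\mu_i=\pi_i-\epsilon\pi_{i+1}.
\end{equation}

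Put $\hat Z_s=\hat U_s$ if $\sigma_s=1$ and $\hat Z_s=N_s$ otherwise. For $i<t$, rule $i$ outputs $(\hat Z^{t-i-1},\hat U_{t-i})$ followed by $i$ fresh letters. Rule $t$ outputs $t$ fresh letters.

Suppose first that $\hat U^t$ is drawn from $T_j(\cdot|U^t)$, and let $i<t$. If $j\le i$, rule $i$ has law $\mu_i$. If $j>i$, it has law $\pi_j$. Indeed, each of its letters in a position $s>t-j$ is either fresh or equal to $N_s$, so these letters are i.i.d.\ with law $\nu$ and independent of $Z^{t-j}$.

Now let the decoder use rule $i$ with probability $\lambda_i$. Put $F_i=\sum_{j\le i}w_j$ and $M_i=\sum_{j\le i}\lambda_j$. By linearity the output has law
\begin{equation}
\label{law}
\sum_{i<t}\lambda_iF_i\,\mu_i+\sum_{j=1}^tw_jM_{j-1}\,\pi_j+\lambda_t\pi_t .
\end{equation}
The $w_j$ sum to one, so \eqref{small} gives $F_i\ge1-\epsilon^{i+1}/3>0$. Starting from $c_0=1$, define recursively, for indices below $t$,
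\[
\lambda_i=(1-\epsilon)c_i/F_i,\qquad c_i=\epsilon c_{i-1}-w_iM_{i-1},
\]
and put $\lambda_t=1-M_{t-1}$. Substitute \eqref{mu} in \eqref{law}. The coefficient of $\pi_0$ is $1$. For $0<i<t$ the coefficient of $\pi_i$ is $c_i-\epsilon c_{i-1}+w_iM_{i-1}=0$. That of $\pi_t$ vanishes because the total mass is one.

It remains to check that the $\lambda_i$ are nonnegative. We have $M_0F_0=1-\epsilon$ and
\[
M_iF_i-M_{i-1}F_{i-1}=\lambda_iF_i+w_iM_{i-1}=\epsilon(c_{i-1}-c_i).
\]
Hence $M_iF_i=1-\epsilon c_i$ for $i<t$. Assume inductively that $M_0,\dots,M_{i-1}\in[0,1]$. Then
\[
|c_i\epsilon^{-i}-1|\le\sum_{j=1}^i\epsilon^{-j}|w_j|\le\tfrac13 .
\]
So $\lambda_i>0$, and $M_i\le(1-\frac23\epsilon^{i+1})/(1-\frac13\epsilon^{i+1})\le1$. The case $i=t-1$ gives $\lambda_t\ge0$.
\end{proof}

Say that a string $v$ is at \emph{depth} $j\ge1$ from $u\in\mathcal Z^t$ if they first differ in position $t-j+1$, and at depth $0$ if $v=u$. An estimate of $u$ is \emph{symmetric with profile} $(p_j)$ if, for every $u$, it is with probability $p_j$ uniform on the strings at depth $j$ from $u$. For uniform $\nu$, the uniform law at depth $j\ge1$ is $(qT_j-T_{j-1})/(q-1)$. A symmetric estimate therefore has law $\sum_jw_jT_j$ with
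\begin{equation}
\label{wp}
w_j=\frac{qp_j-p_{j+1}}{q-1}\qquad(j\ge1,\ p_{t+1}=0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{realthm}]
Let $K$ be the stated bandwidth. We use the classical random tree code \cite{forney}. Label each edge of the infinite $q$-ary tree with $K$ inputs, all drawn independently from the optimal $Q$. At time $s$ the encoder sends the label of the $s$-th edge of the path $U$. Given this path, the labels and channel outputs are independent of $(x,\sigma,N)$.

(1) Let $\hat U^t$ be a path of maximum likelihood, with ties broken uniformly. The law of the labels is invariant under automorphisms of the tree. These act transitively on the pairs of strings at a given depth from each other, so the estimate is symmetric. Fix a path at depth $j$ from the true one. The square root of its likelihood ratio against the true path has mean $e^{-jKR_0}$. By Markov's inequality and the union bound,
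\begin{equation}
\label{pj}
p_j\le(q-1)q^{j-1}e^{-jKR_0}.
\end{equation}
Thus \eqref{wp} gives $|w_j|\le(qe^{-KR_0})^j\le(\epsilon/4)^j$, and Lemma~\ref{comp} applies.

(2) The decoder takes the longest common prefix of all paths of positive likelihood and pads it with $z_*$. This prefix is always correct. Let $w_j$ be the probability that $j$ letters are padded. By the same invariance it does not depend on the true path, so the estimate has law $\sum_jw_jT_j$. If $j\ge1$ letters are padded, some path at depth $j$ has positive likelihood. Hence $w_j\le q^je^{-jKR_e}\le(\epsilon/4)^j$, and Lemma~\ref{comp} applies.
\end{proof}

\section{Coding Theorems}

\subsection{The Least Bandwidth}

The nonanticipative RDF constrains the mean of a log-likelihood ratio. We constrain its largest value instead. Fix a source, a distortion measure and levels $D=(D_t)$.

\begin{definition}
(Worst-Case Nonanticipative RDF) $\Rna(D)$ is the infimum of the $r>0$ for which there are Polish-valued variables $Z_t$, generated by kernels satisfying
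\[
P_t(\cdot|z^{t-1},x^t)\le e^rP_t(\cdot|z^{t-1},\tilde x^t)
\quad\forall\, t,z^{t-1},x^t,\tilde x^t,
\]
and maps $g_t$ with $\E\rho_t(X^t,g_t(Z^t))\le D_t$ for all $t$.
\end{definition}

Let $k(D)$ and $k^{\fb}(D)$ be the least positive bandwidths with which $W$ and $W^{\fb}$ attain $\E\rho_t\le D_t$ for all $t$. Empty infima are infinite.

\begin{theorem}
\label{coding}
Let $W$ have positive entries, and put $r_W=\max_{a,a',b}\log\frac{W(b|a)}{W(b|a')}$. For every source, distortion measure and $D$,
\[
\frac{\Rna(D)}{r_W}\le k^{\fb}(D)\le k(D)\le\Big\lceil\frac{3\Rna(D)+4}{R_0}\Big\rceil .
\]
\end{theorem}

\begin{proof}
Given a feedback code of bandwidth $k$, let $Z_t$ be the $t$-th block of outputs, with $\omega$ included in $Z_1$. This process satisfies the definition with $r=kr_W$, which proves the first inequality. The second is clear.

For the third, take a feasible $r<\Rna(D)+0.1$. We pass to a finite alphabet by rejection sampling, as is done for locally private mechanisms \cite{bs}. Let $\bar P$ be the kernel $P_t$ evaluated at a fixed reference source sequence, and let $f=dP_t/d\bar P\in[e^{-r},e^r]$. Put $n=\lceil(e^r+1)(r+\log2)\rceil$. From $z^{t-1}$ and shared uniform variables $\xi_{t,0},\dots,\xi_{t,n}$, generate independent candidates numbered $0,\dots,n$ with law $\bar P$.

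With probability $\epsilon$, specified below, select an index uniformly. Otherwise test candidates $1,\dots,n$ in turn, accepting with probability $(f-e^{-r})/(e^r-e^{-r})$. Select the first one accepted, or index $0$ if there is none. Each test succeeds with probability $1/(e^r+1)$, so all fail with a fixed probability $\phi\le e^{-r}/2$. Choose $\epsilon$ so that $(1-\epsilon)(1-\phi)=1-e^{-r}$. Then $\epsilon\ge e^{-r}/2$, and the selected candidate has law $(f-e^{-r})\bar P+e^{-r}\bar P=P_t$.

Given $(X,\xi)$, the indices follow a nonanticipative distribution on $q=n+1$ letters with all probabilities at least $\epsilon/q$. Moreover, $Z^t$ is a function of $\xi$ and the first $t$ indices. Since $q\le4e^{2r}$, we have $\log(4q/\epsilon)\le3r+\log32\le3\Rna(D)+4$. Now apply Theorem~\ref{realthm}(1) with $(X,\xi)$ as the source.
\end{proof}

\subsection{Which Channels Replace One Another}

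As in zero-error theory \cite{sh56,elias}, call a set of inputs \emph{confusable} if some output has positive probability under each of them.

\begin{definition}
(Type) If the whole input alphabet is not confusable, then $\tau(W)=L$, where $L+1$ is the least size of a set that is not confusable. Otherwise $\tau(W)=\te$ if $W$ has a zero entry, and $\tau(W)=\tp$ if it has none. Types are ordered by
\[
1<2<3<\dots<\te<\tp .
\]
\end{definition}

A noiseless channel has type $1$, erasure channels and Z-channels have type $\te$, and the BSC has type $\tp$. The ternary channel whose output is uniform on the two letters other than the input has type $2$.

\begin{theorem}
\label{main}
(Classification) Let $W$ and $V$ be channels.

{\bf (1)} Each of the statements ``$W$ replaces $V$'', ``$W^{\fb}$ replaces $V$'' and ``$W^{\fb}$ replaces $V^{\fb}$'' is equivalent to $\tau(W)\le\tau(V)$.

{\bf (2)} $W$ replaces $V^{\fb}$ if and only if $\tau(W)\le\tau(V)$ and, in addition, $\tau(W)=1$ or $\tau(V)\in\{\te,\tp\}$.

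In particular, $W$ replaces $W^{\fb}$ if and only if $\tau(W)\in\{1,\te,\tp\}$. Whenever replacement fails, a single source and distortion measure exhibit a loss at every bandwidth.
\end{theorem}

Thus feedback is worth a finite factor on every binary-input channel, but not on the ternary channel above. We first prove an elementary simulation lemma and a converse.

\begin{lemma}
\label{oneshot}
If $\tau(W)\le\tau(V)$, one use of $V$ can be simulated exactly by a fixed number of uses of $W$, with a randomized encoder, a deterministic decoder and no feedback.
\end{lemma}

\begin{proof}
Let $4\eta$ be the least positive entry of $V$. Take as messages the pairs $(a,b)$ with $V(b|a)>0$. We first build a code under which the message $(a,b)$ yields $b$ with probability at least $1-\eta$, and always yields a letter in the support of $V(\cdot|a)$.

If $\tau(V)=\tp$, any code with maximal error at most $\eta$ will do. Otherwise $W(b_0|a_0)=0<W(b_0|a_1)$ for some letters $a_0,a_1,b_0$. Give each message a long time slot. Send $a_1$ throughout the slot of the true message and $a_0$ in the others. With probability at least $1-\eta$ the output $b_0$ occurs, and it identifies the message with certainty. We need a safe answer when it does not occur.

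If $\tau(V)=\te$, answer with an output common to all inputs of $V$. If $\tau(V)$ is an integer, append one channel use for each set of $\tau(W)+1$ messages. In this use, those messages send the distinct members of a set that is not confusable. At most $\tau(W)\le\tau(V)$ messages then have positive likelihood. Their first components have a common output under $V$, which is a safe answer.

For each $a$, this code defines a stochastic matrix $G_a$ on the support of $V(\cdot|a)$, with $\|I-G_a\|\le2\eta\le\frac12$ in the row-sum norm. The vector $V(\cdot|a)G_a^{-1}$ sums to one and is within $2\eta/(1-2\eta)\le4\eta$ of $V(\cdot|a)$ in $\ell_1$. It is therefore a probability vector. On input $a$, draw $b$ from it and send $(a,b)$.
\end{proof}

\begin{proposition}
\label{ramsey}
Let $X$ consist of independent fair bits, let $Y_t$ be a list of at most $L$ strings, and let $\rho_t=\mathbf 1\{X^t\notin Y_t\}$.

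{\bf (1)} If $\tau(V)=L$, then $V^{\fb}$ attains zero distortion at all times with bandwidth $L$.

{\bf (2)} If $\tau(W)\ge2$, then for every $k$ there are $T$ and $\delta>0$ such that every code of bandwidth $k$ for $W$, without feedback, has $\E\rho_t\ge\delta$ for all $t\ge T$.
\end{proposition}

\begin{proof}
(1) Both ends keep a list of at most $L$ strings containing the true one. A new bit extends it to at most $2L$ strings. While more than $L$ remain, assign to $L+1$ of them the distinct inputs of a set that is not confusable, and assign the others any input. Send the input of the true string. The output rules out at least one string, so $L$ uses suffice.

(2) Fix $\omega$. The encoder then labels the edges of the binary tree with input blocks of length $k$. Fix any node as a root. Call a set of its descendants on one level confusable if their input sequences from the root have a common output sequence. Call nodes \emph{$h$-alike} if the first $h$ levels of their subtrees are labelled identically.

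We claim that for all $j,h\ge0$ there is a confusable set of $2^j$ nodes that are $h$-alike, on a level $n(j,h)$ that depends only on $j,h,k$ and the size of the input alphabet. For $j=0$ take the root.

To pass from $j$ to $j+1$, choose $m$ so that $2^m$ exceeds the number of labellings of a tree of height $h$. Let $S$ be the set given by the claim for $(j,m+h)$, and fix $u\in S$. By the pigeonhole principle, there are distinct $v,v'\in\{0,1\}^m$ such that $uv$ and $uv'$ are $h$-alike. The nodes of $S$ are $(m+h)$-alike, so all $2^{j+1}$ nodes of $Sv\cup Sv'$ are $h$-alike. For the same reason, these nodes use at most two different input sequences in the last $m$ steps. Any two inputs of $W$ are confusable, so $Sv\cup Sv'$ is confusable. This proves the claim, with $n(j+1,h)=n(j,m+h)+m$.

Take $2^j>L$ and $T=n(j,0)$. Condition on $\omega$, on $X^{t-T}$ and on the outputs up to time $t-T$, and take $X^{t-T}$ as the root. On the common output sequence, the list omits some node of the confusable set. This node and this output sequence occur together with probability at least $\delta=2^{-T}w_{\min}^{kT}$, where $w_{\min}$ is the least positive entry of $W$.
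\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\tau(W)\le\tau(V)$. Apply Lemma~\ref{oneshot} to each use of $V$. If $W$ has feedback, the encoder also learns the simulated outputs. This proves sufficiency in (1).

For (2), if $\tau(W)=1$, the encoder simulates $V$ by itself and sends each output without error. If $\tau(V)=\tp$, use Theorem~\ref{realthm}(1) and the reduction at the end of Section~\ref{defs}. If $\tau(V)=\te$, then $W$ has a zero entry, and we use Theorem~\ref{realthm}(2) with $z_*$ an output common to all inputs of $V$. In the remaining case $2\le\tau(W)\le\tau(V)<\te$, replacement fails by Proposition~\ref{ramsey}.

Now let $\tau(W)>\tau(V)$. We give a task on which one use of $V$ beats $W^{\fb}$ at every bandwidth.

If $\tau(V)=L$, let $X_1$ be uniform on $L+1$ values, and ask for a list of $L$ values that contains it. One use of $V$ always succeeds. Over $W^{\fb}$, any $L+1$ inputs are confusable. For each $\omega$ we can thus build, letter by letter, an output sequence that is possible under all $L+1$ values. So the list fails with positive probability.

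If $\tau(V)=\te$ and $\tau(W)=\tp$, let $X_1$ be a fair bit. Charge $0$ for a correct guess, $1$ for abstaining and $\infty$ for a wrong guess. A zero entry of $V$ gives expected distortion below $1$. Over $W^{\fb}$ every output sequence is possible under both values, so the expected distortion is at least $1$.
\end{proof}

\section{The Value of Feedback on Binary Channels}

\subsection{The Binary State Symmetric Channel}

Theorem~\ref{realthm}(1) extends to channels with memory of the form $W(b_i|a_i,b^{i-1})$. It suffices that one $Q$ makes the sum defining $R_0$ at most $e^{-R_0}$ for every $b^{i-1}$. The symmetry argument is unchanged, and \eqref{pj} follows by successive conditioning.

Consider the channel of \cite{ksc}, which transmits $a_i$ correctly with probability $\alpha$ if $a_i=b_{i-1}$ and with probability $\beta$ otherwise. Assume $\alpha+\beta\ne1$ and $v=\min\{\alpha,\beta,1-\alpha,1-\beta\}>0$, and impose no cost constraint. Take $Q$ uniform, $q=2$ and $\epsilon=2v$. Then, for all sources, feedback on this channel can be replaced with factor
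\[
\Bigg\lceil\frac{\log(4/v)}{\log2-\log\big(1+\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}\big)}\Bigg\rceil .
\]
For $\alpha=\beta=0.9$ this equals $17$.

\subsection{The Exact Order for the BSC}

Let $W_\gamma$ be the BSC on $\{\pm1\}$ with crossover probability $(1-\gamma)/2$. Its capacity is of order $\gamma^2$, and $R_0\ge\gamma^2/4$. For small $\gamma$ the factor above is of order $\gamma^{-2}$. The true order is smaller, but still unbounded.

\begin{theorem}
\label{bsc}
Let $K^*(\gamma)$ be the least factor with which $W_\gamma$ replaces $W_\gamma^{\fb}$. There is an absolute constant $c_1$ such that
\[
\frac1{2\gamma}\le K^*(\gamma)\le\frac{c_1}{\gamma},\qquad0<\gamma<1 .
\]
For every integer $K<1/(2\gamma)$ there are a finite source, a bounded distortion measure and a bandwidth $k$ at which $W_\gamma^{\fb}$ strictly outperforms $W_\gamma$ with bandwidth $Kk$.
\end{theorem}

The lower bound rests on a conflict. To make each reproduction as rare as it must be for some source value, the decoder has to let it depend heavily on the channel noise. The encoder then cannot predict it.

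\begin{proof}[Proof of the lower bound]
The source is one uniform sample $X=(a,\zeta)$, where $a\in\{\pm1\}^n$ and $\zeta$ is a function from $\{\pm1\}^n$ to $\{\pm1\}$. The feedback code sends $a$, observes $B^n$, and sends $\zeta(B^n)$. Its reproduction is $(Y',Y'')=(B^n,B_{n+1})$. Then
\begin{gather}
\E[\zeta(Y')Y'']=\gamma,\label{corr}\\
\sum_y\min_x\PP\{Y'=y\,|\,X=x\}=(1-\gamma)^n.\label{doeb}
\end{gather}

Suppose that a code without feedback, with $m=K(n+1)$ uses, gives $(X,Y',Y'')$ the same law. Let $P_u$ be the output law for the input $u\in\{\pm1\}^m$. For each $\omega$, let $C_y$ be the set of outputs decoded to $Y'=y$. Call $C_y$ \emph{heavy} if $\max_uP_u(C_y)\ge e^{-\sqrt n}$.

Let $\mathbb D_{1+s}$ be the R\'enyi divergence of order $1+s$ between the two rows of $W_\gamma$. H\"older's inequality gives $P_u(C)^{1+s}\le P_{u'}(C)^se^{ms\mathbb D_{1+s}}$ for $s>0$. So every heavy set satisfies
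\[
\max_uP_u(C_y)\le\kappa\min_uP_u(C_y),\quad
\kappa=e^{m\mathbb D_{1+s}+\sqrt n/s}.
\]
Sum over $y$, average over $\omega$, and use \eqref{doeb}. The output falls in a heavy set with probability at most $\kappa(1-\gamma)^n$. As $s\downarrow0$,
\[
\mathbb D_{1+s}\to\gamma\log\frac{1+\gamma}{1-\gamma}\le2\gamma\log\frac1{1-\gamma}.
\]
If $K<1/(2\gamma)$, we can thus fix $s$ so that $\kappa(1-\gamma)^n\to0$ as $n\to\infty$.

For fixed $\omega$ and $u$, the sets that are not heavy contribute $\sum_y\zeta(y)\theta_{u,y}$ to the correlation in \eqref{corr}. Here $\theta_{u,y}$ is the $P_u$-integral of $Y''$ over $C_y$, so $\sum_y\theta_{u,y}^2\le e^{-\sqrt n}$. The $\zeta(y)$ are independent fair signs, independent of $\omega$. By the sub-Gaussian maximal inequality, the expected maximum of this sum over all $2^m$ inputs is at most $(2m\,e^{-\sqrt n}\log2)^{1/2}$. Hence $\E[\zeta(Y')Y'']\to0$, which contradicts \eqref{corr} for large $n$.

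Finally, the laws of $(X,Y',Y'')$ attainable without feedback form a polytope, and the feedback law lies outside it. A separating linear functional, plus a constant, is the required distortion measure.
\end{proof}

For the upper bound we run the tree code only once every $\Theta(1/\gamma)$ steps. The next lemma handles the steps in between. Its dyadic intervals are borrowed from continual counting \cite{dnpr}.

\begin{lemma}
\label{running}
There is an absolute constant $c\in(0,1/20]$ with the following property. Let $N\gamma\le c$. Suppose the encoder learns a number $\Delta_s$ at step $s=1,\dots,N$, where $\Delta_0=0$ and $|\Delta_s-\Delta_{s-1}|\le3\gamma$. With at most $2/\gamma$ uses of $W_\gamma$ per step and no feedback, the decoder can produce at each step $s$ a random sign of mean exactly $2\Delta_s$.
\end{lemma}

\begin{proof}
Suppose a sign $S$ is sent $m$ times, with $\gamma\sqrt m\le1$. Put $\theta=m^{-1/2}$, and draw a sign with conditional mean $\sin(\theta\sum_iB_i)$. Given $S$, its mean is $\beta S$, where
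\[
\beta=\operatorname{Im}(\cos\theta+\mathrm i\gamma\sin\theta)^m\ge\gamma\sqrt m/4 .
\]
Indeed, this complex number has modulus at least $\cos^m\theta\ge\frac12$, and its argument $m\arctan(\gamma\tan\theta)$ lies in $[\frac\pi4\gamma\sqrt m,\frac\pi2]$.

For $2^j\le N$, put $y_j=\gamma2^j\le c$ and $K_j=\lceil\sqrt{y_j}/\gamma\rceil\le2\sqrt{y_j}/\gamma$. When a dyadic interval $I=(l2^j,(l+1)2^j]$ ends, the encoder draws a sign with mean $\Delta(I)/(3y_j)$, where $\Delta(I)$ is the increment over $I$. It sends this sign $K_j$ times per step for $2^j$ steps, starting at the last step of $I$. Transmissions stop after step $N$. The total number of uses per step is at most $\sum_jK_j\le7\sqrt c/\gamma\le2/\gamma$.

For $m=K_j2^j$ we have $y_j^{3/2}\le\gamma^2m\le1$. A completed transmission thus gives the decoder a sign of mean $\beta_j\Delta(I)/(3y_j)$, for a known number $\beta_j\ge y_j^{3/4}/4$.

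Write $s=\sum_{j=0}^Jd_j2^j$ with all $d_j\in\{1,2\}$. Cut $(0,s]$ into $d_j$ intervals of each length $2^j$, longest first. Each is dyadic and is followed by at least $2^j-1$ steps, so its transmission is complete. The decoder outputs the sign of each such interval with probability $6y_j/\beta_j\le24y_j^{1/4}$, and a fair sign with the remaining probability. These probabilities sum to at most $48c^{1/4}/(1-2^{-1/4})\le1$ if $c$ is small. The mean of the output is $2\sum_I\Delta(I)=2\Delta_s$.
\end{proof}

\begin{proof}[Proof of the upper bound]
We must realize every distribution of the form $P_t(b_t|b^{t-1},x^t)=\frac12(1+\gamma a_tb_t)$, where $a_t\in\{\pm1\}$ is a function of $(b^{t-1},x^t)$. For $c/4\le\gamma\le\frac12$, Theorem~\ref{realthm}(1) with $\epsilon=\frac12$ gives a bounded bandwidth. Two cases remain.

\emph{Case $\gamma>\frac12$.} Put $\epsilon=1-\gamma$. Schulman \cite{schulman} labels the edges of the infinite binary tree from a fixed finite alphabet so that paths at depth $j$ from each other differ in at least $j/2$ of their last $j$ labels. Send each bit of a label $\ell$ times. Majority decoding errs with probability at most $(1-\gamma^2)^{\ell/2}\le\epsilon^{\ell/5}$. So an absolute constant $\ell$ makes the label error probability at most $(\epsilon/16)^4$.

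Apply a shared uniformly random automorphism of the tree to the path $U$, decode by minimum distance, and undo the automorphism. This estimate is symmetric. An error of depth $j$ requires at least $j/4$ wrong labels among the last $j$, so $p_j\le2^j(\epsilon/16)^j$. By \eqref{wp}, $|w_j|\le2(\epsilon/8)^j\le(\epsilon/4)^j$, and Lemma~\ref{comp} applies.

\emph{Case $\gamma<c/4$.} Divide time into frames of $n=\lfloor c/(2\gamma)\rfloor$ steps. Fix $x$. Given the outputs in the first $i$ frames, let $L_s$ be the density of the next $s\le2n$ outputs with respect to the uniform law. It is a product of $s$ factors $1\pm\gamma$, so $|L_s-1|\le\frac18$. For each $i\ge0$, let $v_i^+,v_i^-$ be shared independent uniform strings of length $2n$. Put
\[
\Delta_{i,s}=L_s(v_i^+)-L_s(v_i^-),
\]
where $L_s$ reads the first $s$ letters. Then $|\Delta_{i,s}|\le\frac14$, and its increments in $s$ are at most $3\gamma$ in absolute value.

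If a sign $Z$ has conditional mean $\Delta_{i,s}$, the first $s$ letters of $v_i^Z$ have density $L_s$. To see this, average over the unselected string, for which $L_s$ has mean one. Each value of $Z$ then contributes $\frac12(1+L_s-1)$.

Accordingly, let $Z_{i+1}$ have mean $\Delta_{i,n}$, and let it select the outputs of frame $i+1$. Given $x$ and the strings $v_i^\pm$, these signs follow a nonanticipative distribution. We generate them by \eqref{split} with $\epsilon=\frac12$, so that $U_{i+1}$ has mean $2\Delta_{i,n}$. The encoder makes two transmissions, on separate channel uses.

First, it sends $U_i$ during frame $i+1$ with the random tree code, using $\lceil20/\gamma^2\rceil$ inputs per edge. This takes $O(1/\gamma)$ uses per step. By \eqref{pj}, the profile satisfies $p_j\le\frac12\,64^{-j}$ for $j\ge1$.

Second, let $\chi(u)$ be shared independent fair signs indexed by finite strings $u$. During frames $i+1$ and $i+2$ the encoder applies Lemma~\ref{running} to $\chi(U^i)\Delta_{i,s}$, computed along its own sequence $Z^i$. This takes at most $4/\gamma$ uses per step in total.

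Consider time $t=in+s$, where $i=\max\{0,\lfloor t/n\rfloor-1\}$. Then $s<2n$, and the decoder already has an estimate $\hat U^i$. It suffices to produce a string with the law of $(Z^i,Z')$, where $Z'$ has conditional mean $\Delta_{i,s}$. The outputs selected by these $i+1$ signs then have the required law up to time $t$.

Let $S$ be the sign supplied by Lemma~\ref{running}. Then $U'=\chi(U^i)S$ has conditional mean $2\Delta_{i,s}$, as \eqref{split} requires for the last letter of $(Z^i,Z')$. The decoder forms $\hat U'=\chi(\hat U^i)S$. If $\hat U^i=U^i$, this equals $U'$. Otherwise it is a fair sign independent of $(U^i,U',\hat U^i,\sigma,N)$, because $\chi(\hat U^i)$ is. Hence $(\hat U^i,\hat U')$ is a symmetric estimate of $(U^i,U')$. Its profile satisfies $p'_1=0$ and $p'_j=p_{j-1}\le\frac12\,8^{-j}$ for $j\ge2$. By \eqref{wp}, $|w_j|\le8^{-j}$, and Lemma~\ref{comp} with $\epsilon=\frac12$ completes the proof.
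\end{proof}

\section{Conclusions}

For expected distortion at zero delay, the zero patterns of two finite memoryless channels of positive capacity decide whether one can replace the other at a constant factor in bandwidth. Feedback is worth a finite factor for types $1$, $\te$ and $\tp$, and no finite factor for the other types. On the BSC the factor has the order of the inverse square root of capacity. The constants have not been optimized. Our codes preserve the law of each reproduction jointly with the source, but not the joint law of the reproductions. The excess probability of the accumulated distortion, also studied in \cite{ksc}, is therefore not covered. Neither are input costs on the replacing channel or continuous channel alphabets.

\begin{thebibliography}{19}

\bibitem{gastpar}
M.~Gastpar, B.~Rimoldi, and M.~Vetterli, ``To code, or not to code: lossy source-channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~5, 2003.

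\bibitem{ksc}
C.~Kourtellaris, P.~A. Stavrou, and C.~D. Charalambous, ``Source-channel matching for sources with memory,'' arXiv:1310.3085, 2013.

\bibitem{gp}
A.~K. Gorbunov and M.~S. Pinsker, ``Nonanticipatory and prognostic epsilon entropies and message generation rates,'' \emph{Probl. Peredachi Inf.}, vol.~9, no.~3, 1973.

\bibitem{wv}
J.~C. Walrand and P.~Varaiya, ``Optimal causal coding-decoding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~6, 1983.

\bibitem{mt}
A.~Mahajan and D.~Teneketzis, ``Optimal design of sequential real-time communication systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.

\bibitem{sahai}
A.~Sahai, ``Why do block length and delay behave differently if feedback is present?'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, 2008.

\bibitem{forney}
G.~D. Forney, ``Convolutional codes II: maximum-likelihood decoding,'' \emph{Information and Control}, vol.~25, 1974.

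\bibitem{schulman}
L.~J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

\bibitem{sm}
A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.

\bibitem{cp}
T.~M. Cover and S.~Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.

\bibitem{sh58}
C.~E. Shannon, ``A note on a partial ordering for communication channels,'' \emph{Information and Control}, vol.~1, 1958.

\bibitem{clmw}
T.~S. Cubitt, D.~Leung, W.~Matthews, and A.~Winter, ``Zero-error channel capacity and simulation assisted by non-local correlations,'' arXiv:1003.3195, 2010.

\bibitem{hybga}
F.~Haddadpour, M.~H. Yassaee, S.~Beigi, A.~Gohari, and M.~R. Aref, ``Simulation of a channel with another channel,'' arXiv:1305.5901, 2013.

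\bibitem{ob}
A.~Oufkir and M.~Berta, ``Channel dichotomies,'' arXiv:2610.41858, 2026.

\bibitem{bm}
M.~Braverman and J.~Mao, ``Simulating noisy channel interaction,'' arXiv:1409.4290, 2014.

\bibitem{bs}
R.~Bassily and A.~Smith, ``Local, private, efficient protocols for succinct histograms,'' in \emph{Proc. ACM STOC}, 2015.

\bibitem{sh56}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, 1956.

\bibitem{elias}
P.~Elias, ``Zero error capacity under list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, 1988.

\bibitem{dnpr}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum, ``Differential privacy under continual observation,'' in \emph{Proc. ACM STOC}, 2010.

\end{thebibliography}

\end{document}
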